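# Tight Additive Guarantees for Adaptive Two-stage Capacity Expansion with Interchangeable Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Problem definition:*** In adaptive two-stage capacity expansion, each of $I$ resources has its own revision time. The ATS-Relax algorithm of Basciftci, Ahmed and Gebraeel selects these times by allowing fractional purchases, and it loses at most the sum of the first-stage prices. We determine how far this guarantee can be improved when the resources are interchangeable units serving one integer demand. In this case the two-stage and multi-stage relaxations are exact.

***Methodology/results:*** We measure cost in units of the lowest first-stage price. For $I\ge2$, the supremum of the loss is exactly $I/2-1$. Over instances with at most $T$ stages it is $\Theta(\log^{3/2}T)$, however many resources and scenarios are allowed. With at most $I$ resources and $N\ge I$ nodes, its order is $\min\{I,\ \log N\sqrt{\log(2+I/\log N)}\}$, up to an additive constant. The same results hold for the integrality gap. The first lower bound uses deterministic prices, and the other two allow random prices.

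***Managerial implications:*** Staggering the revision times of interchangeable resources creates a cost of indivisibility. This cost is zero with at most two distinct revision times and can grow without bound as more are used.

## 1. Introduction

Capacity is bought in whole units and often under commitments that can rarely be changed. Basciftci et al. (2024) model such commitments by adaptive two-stage stochastic programming. The purchases of each resource follow a fixed schedule until a revision time chosen in advance. At that time, the rest of the schedule is set using the information observed. Different resources may be revised at different times.

Their most accurate heuristic, ATS-Relax, chooses the revision times with the purchases relaxed to be continuous. It then solves the integer problem for those times. Their Proposition 8 bounds its loss by $\sum_i a_{i1}$, where $a_{i1}$ is the first-stage price of resource $i$.

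For unrelated resources, the relaxation can be off by almost this amount, since each may need a tiny fraction of a unit at the root. One would expect much more when the resources are interchangeable. The two-stage and multi-stage models then collapse to a single resource, and their relaxations have no gap. We show that the model lying between them behaves differently. Our contributions are the following.

1. For $I\ge2$ interchangeable resources, we improve the guarantee to $(I/2-1)\min_i a_{i1}$ and prove that the coefficient is exact. The examples have equally likely scenarios, nondecreasing demand and deterministic nonincreasing prices.
2. We prove that the best coefficient depending only on the horizon is $\Theta(\log^{3/2}T)$. We also find its joint order in the numbers of resources and nodes. These lower bounds allow random prices.
3. We extend the horizon guarantee, with additional logarithmic factors and a ratio of unit sizes, to generation expansion under a fixed merit order.

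Section 2 reviews related work, and Section 3 gives the formulation. Section 4 presents the guarantees, and Section 5 the matching instances. Section 6 concludes. All proofs are in the appendices.

## 2. Literature Review

Huang and Ahmed (2009) show that the single-resource expansion problem on a scenario tree is totally unimodular. They round resources separately to obtain an additive guarantee, and Basciftci et al. (2024) carry this argument over to revision times. Later studies allow several revisions (Kayacık et al. 2024) or revision times that depend on the scenario (Wang et al. 2026). They focus on complexity, formulations and exact methods. We know of no earlier improvement of the ATS-Relax guarantee, and of no lower bound on the algorithm's loss.

Our analysis relates staggered revisions to Tusnády's problem, which asks for the discrepancy of $n$ planar points with respect to axis-parallel rectangles. Nikolov (2017) proves an upper bound of $O(\log^{3/2}n)$ by combining a matrix factorization with the balancing of prefix sums. Our logarithmic guarantees follow this pattern and use the theorem of Kulkarni et al. (2024) for trees. A repair step at later revisions removes the dependence on the size of the tree.

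Wei (2026) proves the matching lower bound for Tusnády's problem. That proof reveals a random coordinate digit by digit, applies bounded differences, and takes a union bound over colorings. We use this scheme in Lemma 2. Wei's theorem alone does not give an integrality gap, because a planner may buy any number of units, faces one-sided constraints, and can correct errors at other revisions. Lemma 2 strengthens the lower bound to withstand all three. Proposition 4 then shows that such bounds add up.

## 3. Problem Formulation

Consider a scenario tree $\mathcal T$ with root $1$, $N$ nodes and $T\ge2$ stages. Node $n$ has probability $p_n$, stage $t_n$, root path $P(n)$ and subtree $\mathcal T(n)$. The nodes of stage $t$ form the set $S_t$. At node $n$, resource $i$ has price $a_{in}\ge0$ and the demand is $d_n\in\mathbb Z_+$. For a revision vector $t^*\in\{1,\dots,T\}^I$, let

$$
\begin{aligned}
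V(t^*)=\min\ &\sum_n p_n\sum_i a_{in}x_{in}\\
\text{s.t. }&X_n:=\sum_i\sum_{m\in P(n)}x_{im}\ge d_n &&n\in\mathcal T,\\
&x_{im}=x_{in}&&m,n\in S_t,\ t<t_i^*,\\
&x_{im}=x_{in}&&m,n\in S_t\cap\mathcal T(j),\ j\in S_{t_i^*},\ t\ge t_i^*,\\
&x_{in}\in\mathbb Z_+ .
\end{aligned}\tag{1}
$$

This is the model of Basciftci et al. with one demand item, unit yields and no allocation costs.

Let $V^{LP}(t^*)$ be the value with continuous purchases. Put $V^{ATS}=\min_{t^*}V(t^*)$ and $V^{LP}=\min_{t^*}V^{LP}(t^*)$. ATS-Relax finds a minimizer $t^{LP}$ of $V^{LP}(\cdot)$ and returns a plan of cost $V(t^{LP})$. We study

$$
\mathrm{Gap}=V^{ATS}-V^{LP},\qquad \mathrm{Loss}=V(t^{LP})-V^{ATS}.
$$

Both are nonnegative, and

$$
\mathrm{Gap}+\mathrm{Loss}\le\Delta:=\max_{t^*}\,[V(t^*)-V^{LP}(t^*)].\tag{2}
$$

We write $a_{\min}=\min_i a_{i1}$. The symbol $\log$ has base two, $\operatorname{avg}$ is a uniform average, and $c,C$ are positive absolute constants whose values may change.

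## 4. Improved Approximation Guarantees

The first guarantee depends only on how many revision times are used.

**Proposition 1.** *If $t^*$ takes $K$ distinct values, then $V(t^*)-V^{LP}(t^*)\le\max\{K/2-1,0\}\,a_{\min}$.*

In particular, ATS-Relax is optimal for (1) whenever it selects at most two distinct times. The next guarantee is independent of the numbers of resources and scenarios.

**Proposition 2.** *Every instance of (1) satisfies $\Delta\le C a_{\min}\log^{3/2}T$.*

A different factorization takes account of both the number of resources and the size of the tree.

**Proposition 3.** *Every instance of (1) satisfies $\Delta\le Ca_{\min}\log N\sqrt{\log(2+I/\log N)}$.*

ATS-Relax solves its second phase exactly, so by (2) it inherits these guarantees without modification.

Proposition 2 also extends beyond identical units. Let resource $i$ have unit size $\sigma_i>0$ and cumulative purchases $X_{in}$. Replace the demand constraints by finite operating costs. We say that there is a *fixed merit order* if the operating cost at each node is a nonincreasing function of the $I$ sums $\sum_{i\le k}\sigma_iX_{in}$.

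**Corollary 1.** *Under a fixed merit order,*
$$\Delta\le C\,a_{11}\,\frac{\max_i\sigma_i}{\sigma_1}\,\log(2I)\,\log T\,\sqrt{\log(IT)}.$$

The generation expansion model of Basciftci et al. has this property if the variable costs per unit of effective supply have the same ranking at all nodes. To see this, cap these costs $c_1\le\dots\le c_I$ at the curtailment penalty $c_{I+1}$. Serving a load $d$ then costs $c_1d+\sum_k(c_{k+1}-c_k)(d-G_k)^+$, where $G_k$ is the effective capacity of the first $k$ resources.

## 5. Worst-case Instances

Call an instance of (1) *regular* if its scenarios are equally likely, all first-stage prices equal one, and along every scenario prices are nonincreasing and demand is nondecreasing. We assemble regular instances from smaller rounding problems.

### 5.1. Modules and their composition

**Definition 1.** A *module* with $r$ resources and $H$ dates consists of:

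- a finite set $\Sigma$ of signals;
- partitions $\mathcal P_1,\dots,\mathcal P_r$ of $\Sigma$, each refining the previous one, with $\mathcal P_r$ consisting of singletons;
- numbers $f_i(s,\theta)\ge0$, for $i\le r$, $s\in\Sigma$ and $0\le\theta<H$, that are constant in $s$ on each cell of $\mathcal P_i$.

A *response* is an array $z_i(s,\theta)\in\mathbb Z_+$ that is constant on the same cells and vanishes wherever $f$ does. Its *error* is
$$W(s,\theta)=\sum_i\sum_{\theta'\le\theta}(z_i-f_i)(s,\theta').$$
The module has *gain* $\gamma\ge0$ if, for every response and every real function $g$ of the date,
$$
\operatorname{avg}_s\Big[\operatorname{avg}_\theta\big(W(s,\theta)+g(\theta)\big)-\min_\theta\big(W(s,\theta)+g(\theta)\big)\Big]\ge\gamma.\tag{3}
$$

The bracket is the average idle capacity left once the worst shortage has been covered. It does not change when a function of $s$ is added to $W$. The function $g$ represents purchases committed before the signal is seen.

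We let modules that are revised later operate on coarser time scales. An earlier module cannot cancel their errors because it lacks their signals. A later module cannot cancel earlier errors because it delivers too infrequently.

**Proposition 4.** *Take modules $\ell=1,\dots,k$ with signal sets $\Sigma_\ell$, $H_\ell$ dates, gains $\gamma_\ell$, and $I\ge2$ resources in total. Suppose that the first resource of the first module has $f>0$ everywhere. Put*
$$
\Sigma=\prod_\ell\Sigma_\ell,\quad D=\prod_\ell H_\ell,\quad \Gamma=\sum_\ell\gamma_\ell,\quad T=I+1+D,\quad p=\frac1{|\Sigma|+I+1},\quad \kappa=\frac{p|\Sigma|D}{T}.
$$
*There are two regular instances with $I$ resources, $T$ stages and $1/p$ scenarios such that:*

*(a) in the first, $\mathrm{Gap}\ge\kappa(\Gamma-1)$;*

*(b) in the second, $t^{LP}$ is unique and $\mathrm{Loss}\ge\kappa(\Gamma-1)-p/T$.*

*If $f>0$ everywhere in every module, the prices are deterministic.*

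### 5.2. Two modules

The first module obtains almost half a unit from one resource.

**Lemma 1.** *For every $H\ge16$, there is a module with one resource, $H$ dates, $H^H$ signals and $f>0$, whose gain is*
$$\frac12-\frac1H-\sqrt{\frac{\ln H}{2H}}\ \ge\ \frac18.$$

The second uses many resources, and its gain is superlogarithmic in its size.

**Lemma 2.** *There is a constant $m_0\ge2$ such that, for every integer $m\ge m_0$, some module with $3\cdot4^m$ resources, and equally many signals and dates, has gain $c\,m^{3/2}$.*

### 5.3. Tight bounds

These constructions match the guarantees of Section 4. All lower bounds on Loss hold for every tie-breaking rule.

**Theorem 1.** *For $I\ge2$, every instance of (1) satisfies $\mathrm{Gap}+\mathrm{Loss}\le(I/2-1)a_{\min}$. Over regular instances with $I$ resources and deterministic prices,*
$$\sup\mathrm{Gap}=\sup\mathrm{Loss}=I/2-1.$$

**Theorem 2.** *For $2\le I\le N$, let*
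$$\Phi(I,N)=\min\Big\{I,\ \log N\sqrt{\log(2+I/\log N)}\Big\}.$$
*Every instance of (1) with at most $I$ resources and $N$ nodes satisfies $\mathrm{Gap}+\mathrm{Loss}\le C\Phi(I,N)a_{\min}$. Each of Gap and Loss is at least $c\,\Phi(I,N)-C$ on some regular instance within these limits.*

**Theorem 3.** *For $T\ge2$, every instance of (1) with at most $T$ stages satisfies $\mathrm{Gap}+\mathrm{Loss}\le Ca_{\min}\log^{3/2}T$. Each of Gap and Loss is at least $c\log^{3/2}T-C$ on some regular instance with at most $T$ stages.*

The bounds on Gap apply to every method that certifies an integer plan against $V^{LP}$. The bounds on Loss show that a different analysis of ATS-Relax cannot do better either.

## 6. Conclusion

For $I\ge2$ interchangeable resources, the ATS-Relax guarantee improves to $I/2-1$ times the lowest first-stage price, and no further. In terms of the horizon, the best coefficient is $\Theta(\log^{3/2}T)$.

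These are additive worst-case results. The examples for Theorem 1 have trees exponentially large in $I$, and Proposition 3 shows that a loss linear in $I$ requires this. The constants in Theorems 2 and 3 are far from practical. We have not determined the horizon order under deterministic prices, or the joint order in $I$ and $T$ when the number of scenarios is unrestricted.

## References

Basciftci B, Ahmed S, Gebraeel N (2024) Adaptive two-stage stochastic programming with an analysis on capacity expansion planning problem. *Manufacturing & Service Operations Management*. arXiv:1906.03513.

Bertsimas D, Teo C, Vohra R (1999) On dependent randomized rounding algorithms. *Operations Research Letters* 24.

Gilbert EN, Moore EF (1959) Variable-length binary encodings. *Bell System Technical Journal* 38.

Huang K, Ahmed S (2009) The value of multistage stochastic programming in capacity planning under uncertainty. *Operations Research* 57.

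Kayacık SE, Basciftci B, Schrotenboer AH, Ursavas E (2024) Adaptive multistage stochastic programming. arXiv:2401.07701.

Kulkarni J, Reis V, Rothvoss T (2024) Optimal online discrepancy minimization. *Proc. STOC*. arXiv:2308.01406.

Lovász L, Spencer J, Vesztergombi K (1986) Discrepancy of set-systems and matrices. *European Journal of Combinatorics* 7.

McDiarmid C (1989) On the method of bounded differences. *Surveys in Combinatorics*.

Nikolov A (2017) Tighter bounds for the discrepancy of boxes and polytopes. *Mathematika* 63.

Sleator DD, Tarjan RE (1983) A data structure for dynamic trees. *Journal of Computer and System Sciences* 26.

Wang C, Estes AS, Richard JPP (2026) Balancing adaptability and predictability: K-revision multistage stochastic programming. arXiv:2601.12166.

Wei Z (2026) Tight bounds for Tusnády's problem in the plane. arXiv:2610.08130.

## Appendix A. Proofs of the Guarantees

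Fix $t^*$. A *contract* $(n,t)$ is signed at node $n$ and delivers one unit at stage $t$ in every scenario through $n$. Resource $i$ offers the contracts $(1,t)$ with $t<t_i^*$, and the contracts $(n,t)$ with $n\in S_{t_i^*}$ and $t\ge t_i^*$. Its charge is $\sum_{m\in\mathcal T(n)\cap S_t}p_ma_{im}$.

Keeping the cheapest offer of each contract turns (1) into
$$
\min\{\mathbf c^\top x: Ax\ge d,\ x\ge0\text{ integer}\},\qquad A_{m,(n,t)}=\mathbf 1[n\in P(m)]\,\mathbf 1[t\le t_m].\tag{4}
$$
Contract $(1,1)$ covers every node and costs $a_{\min}$.

### A.1. Proof of Proposition 1

We use threshold rounding (see Bertsimas et al. 1999) with correlated thresholds. Group the resources by revision time. Let $X_n^k$ be the cumulative capacity of group $k$ in an optimal fractional plan. For $U_k$ uniform on $[0,1)$, put $Z_n^k=\lceil X_n^k-U_k\rceil$, so that $\mathbb EZ_n^k=X_n^k$.

The increments of $Z^k$ are nonnegative integers. They obey the group's revision constraints, because two nodes tied by these constraints have tied ancestors. Buying each contract from the group's cheapest resource gives expected cost at most $V^{LP}(t^*)$. Almost surely, at every node,
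$$\sum_kZ_n^k>d_n-\sum_kU_k.$$

For $K=1$, integrality implies feasibility. For $K\ge2$, take $U_1,\dots,U_{K-1}$ independent and let $U_K$ be the fractional part of $-\sum_{k<K}U_k$. Then $U_K$ is uniform, and $\sum_kU_k$ is almost surely a positive integer with mean $K/2$. Every shortage is an integer strictly below this sum. Hence $\sum_kU_k-1$ units of contract $(1,1)$ restore feasibility, at expected cost $(K/2-1)a_{\min}$. ∎

### A.2. Two rounding lemmas

A *rounding* of $x$ is a vector $z$ with $z_j\in\{\lfloor x_j\rfloor,\lceil x_j\rceil\}$ for all $j$.

**Lemma 3.** *Let $x$ solve the relaxation of (4), and let $g,g'\ge0$. Suppose that a random rounding $z$ satisfies, for every node $m$, $[A(z-x)]_m\ge-g$ always and $\mathbb E[A(z-x)]_m\le g'$. Then $V(t^*)-V^{LP}(t^*)\le(g+g')a_{\min}$.*

*Proof.* Let $y\ge0$ be dual optimal. The dual constraint of contract $(1,1)$ gives $\sum_my_m\le a_{\min}$. Since $z$ vanishes wherever $x$ does, complementary slackness gives $\mathbf c^\top(z-x)=y^\top A(z-x)$. This has mean at most $g'a_{\min}$. Shortages are integers, so $\lfloor g\rfloor$ units of $(1,1)$ remove them. ∎

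Let $\|Y\|_{\psi_2}=\inf\{b>0:\mathbb E e^{Y^2/b^2}\le2\}$, which is a norm. We use Theorem 19 of Kulkarni et al. (2024):

> If the edges $j$ of a finite rooted tree carry vectors $v_j$ of Euclidean norm at most one, then there are random signs $\epsilon_j$ such that $\|\sum_{j\in P}\epsilon_j\langle u,v_j\rangle\|_{\psi_2}\le10$ for every root path $P$ and every unit vector $u$.

**Lemma 4.** *Let the edges of a finite rooted tree carry numbers $x_j$ and vectors $v_j$ with $\|v_j\|\le\alpha$. There is a random rounding $z$ such that, for every root path $P$, every $u$ with $\|u\|\le\beta$, and every $g>0$,*
$$\Pr\Big[\Big|\sum_{j\in P}(z_j-x_j)\langle u,v_j\rangle\Big|\ge g\Big]\le2e^{-g^2/(10\alpha\beta)^2}.$$

*Proof.* We round one binary digit at a time, as in Lovász et al. (1986). Suppose that $2^bx$ is integral, with $b\ge1$. Apply the cited theorem with $v_j$ replaced by zero wherever $2^bx_j$ is even, and add $2^{-b}\epsilon_j$ to the other coordinates. Repeat with $b-1,\dots,1$.

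The step for digit $b$ contributes $\psi_2$-norm at most $10\alpha\beta2^{-b}$ conditionally on earlier steps, and hence unconditionally. The total norm is at most $10\alpha\beta$. For general $x$, take dyadic approximations and a convergent subsequence of the laws on the finite set of roundings. Markov's inequality gives the tail bound. ∎

### A.3. Proof of Proposition 2

Let $h=1+\lceil\log T\rceil$, and index coordinates by the dyadic subintervals of $\{1,\dots,2^{h-1}\}$. Let $\phi(t)$ indicate the intervals containing $t$. Let $\chi(t')$ indicate the minimal dyadic partition of $\{1,\dots,t'\}$. Both vectors have norm at most $\sqrt h$, and $\langle\phi(t),\chi(t')\rangle=\mathbf 1[t\le t']$.

Replace each node $n$ by a chain with one edge for each contract $(n,t)$, carrying the vector $\phi(t)$. Apply Lemma 4 to an optimal fractional solution $x$. Put
$$e(n,t')=\sum_{n'\in P(n),\ t\le t'}(z-x)_{(n',t)},\qquad g=10h\sqrt{\ln(2T^4)}.$$
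Then $\Pr[|e(n,t')|\ge g]\le T^{-4}$.

Call $n$ *bad* if $|e(n,t')|\ge g$ for some $t'$. Modify $z$ by rounding up every contract signed at a bad node or at a descendant of one.

Fix a node $m$. If $P(m)$ has no bad node, the error in row $m$ lies in $[-g,g]$. Otherwise, the contracts signed above the first bad node contribute an error in $[-g,g]$. The remaining contracts number at most $T^2$, so they contribute an error in $[0,T^2]$. This second case has probability at most $T^{-2}$.

The error is therefore always at least $-g$ and has mean at most $g+1$. Lemma 3 gives $\Delta\le(2g+1)a_{\min}$. ∎

### A.4. Proof of Proposition 3

Let $\mathcal R$ be the tree formed by the root and the nodes at revision stages. Its depth is at most $I$. We construct groups of nodes such that:

- each node belongs to $O(\log(2+I/\log N))$ groups;
- each root path is a disjoint union of $O(\log N)$ groups.

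The construction combines heavy paths (Sleator and Tarjan 1983) with alphabetic codes (Gilbert and Moore 1959).

Let $w(v)$ count the leaves of $\mathcal R$ below $v$, including $v$ if it is a leaf. Put $q=\lceil(I+1)/\log N\rceil$. Cut each edge along which $\lfloor\log w\rfloor$ decreases, and each edge entering a depth divisible by $q$. At most one child retains its parent's value of $\lfloor\log w\rfloor$. The pieces are thus paths with at most $q$ nodes. A root path meets at most $2\log N+1$ pieces, each in a prefix.

For a piece $v_1,\dots,v_r$, put $w(v_{r+1})=0$ and
$$l_j=\frac{w(v_j)-w(v_{j+1})}{2w(v_1)}+\frac1{2r}.$$
Place $v_j$ at $\pi_j=l_1+\dots+l_{j-1}\in[0,1)$. For each dyadic interval of length at least $2^{-\lceil\log2q\rceil}$, the nodes of the piece lying in it form a group. Each node is in $1+\lceil\log 2q\rceil$ groups, which gives the first property.

The interval $(\pi_j,\pi_j+l_j]$ contains a multiple of $2^{-b_j}$, where $b_j=\lceil\log(1/l_j)\rceil\le\lceil\log2r\rceil$. Hence $\{v_1,\dots,v_j\}$ is a disjoint union of at most $b_j+1$ groups.

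If a root path leaves the piece at $v_j$ and enters a piece with top node $v'$, then $w(v_j)-w(v_{j+1})\ge w(v')$. This gives $b_j\le2+\log(w(v_1)/w(v'))$, and these logarithms telescope to at most $\log N$. In the last piece, $b_j\le2+\log N$. The second property follows.

Now arrange all contracts on one path in order of delivery stage. Give $(n,t)$ the indicator vector of the groups containing $n$. Row $m$ of (4) is the prefix with $t\le t_m$, tested against the indicator of the groups that partition $P(m)\cap\mathcal R$.

Lemma 4 applies with $\alpha^2=O(\log(2+I/\log N))$ and $\beta^2=O(\log N)$. By a union bound, some rounding has all $N$ row errors at most $10\alpha\beta\sqrt{\ln 4N}$ in absolute value. Lemma 3 completes the proof. ∎

### A.5. Proof of Corollary 1

Scale so that $\max_i\sigma_i=1$. Given a fractional plan, let $\delta_{kn}$ be its value of $\sum_{i\le k}\sigma_iX_{in}$. Consider the covering problem with rows $\sum_{i\le k}\sigma_iX_{in}\ge\delta_{kn}$. Its fractional optimum is at most the acquisition cost of the plan, and its feasible solutions have no larger operating cost.

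Keep the contracts of different resources separate. Repeat A.3 with vectors $\sigma_i\,\phi(i)\otimes\phi(t)$ and tests $\chi(k)\otimes\chi(t')$, where the first factors use $h'=1+\lceil\log I\rceil$ dyadic levels. A root path has at most $IT^2$ tests and at most $IT^2$ contracts. With $g=10hh'\sqrt{\ln(2I^2T^4)}$, every repaired row error is at least $-g$ and has mean at most $g+1$.

A root unit of resource 1 adds $\sigma_1$ to every row. The dual variables therefore sum to at most $a_{11}/\sigma_1$, and $\lceil g/\sigma_1\rceil$ such units remove all shortages. As in Lemma 3, the extra cost is at most $(2g+2)a_{11}/\sigma_1$. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1. Proof of Proposition 4

*Tree.* Number the resources module by module, and put $\tau_i=i+1$. There is a *main* scenario for each $s=(s_1,\dots,s_k)\in\Sigma$. If $i$ is the $j$th resource of module $\ell$, a main node at stage $\tau_i$ reveals $s_{<\ell}$ and the cell of $\mathcal P_j$ containing $s_\ell$.

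There are also *side* scenarios $\omega_0,\dots,\omega_I$, which share only the root with the main ones. For $i\ge1$, scenario $\omega_i$ separates from $\omega_0$ at stage $\tau_i$. Every scenario has probability $p$.

Label the last $D$ stages by dates $\theta=(\theta_1,\dots,\theta_k)$ with $0\le\theta_\ell<H_\ell$. Date $\theta$ is stage $I+2+\theta_1+H_1\theta_2+H_1H_2\theta_3+\cdots$.

*Reference purchases.* In main scenario $s$, the $j$th resource of module $\ell$ buys $f_j(s_\ell,\theta_\ell)$ at every date with $\theta_1=\dots=\theta_{\ell-1}=0$. Let $F(s,\theta)$ be the cumulative total of these purchases.

*Prices.* Put $b_t=(T+1-t)/T$. Resource $i$ is *on sale* at stages $1$, $\tau_i$ and $I+2$, and wherever its reference purchase is positive. In the last $D$ stages, the side scenarios copy the sales of one fixed main scenario.

The price at a sale node $n$ is $b_{t_n}$. Elsewhere it equals the parent's price, and so exceeds $b_{t_n}$ by at least $1/T$. If all $f$ are positive, prices depend only on the stage.

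*Demands.* For positive integers $M_i$ chosen below, start with $d_n=\sum_{i:\tau_i\le t_n}M_i$. Add $\lfloor F(s,\theta)\rfloor$ at date $\theta$ of main scenario $s$. Subtract $M_i$ at the stage-$\tau_i$ node of $\omega_i$. The instance is regular.

*Costs.* A unit bought at stage $t$ is held for $Tb_t$ stages. The cost of a plan therefore exceeds the constant $T^{-1}\sum_np_nd_n$ by
$$
\operatorname{exc}(x)=\frac1T\sum_np_n(X_n-d_n)+\sum_{i,n}p_n(a_{in}-b_{t_n})x_{in}.\tag{5}
$$
For a feasible plan, every term is nonnegative.

Complete the reference purchases to a plan $\bar x$ as follows. Resource $i$ buys $M_i$ at stage $\tau_i$, except on $\omega_i$. There, resource $\min\{i+1,I\}$ buys the missing units one stage later. This plan is feasible for the relaxation under $\tau$ and buys only on sale. Hence
$$\operatorname{exc}(\bar x)=\varepsilon:=\kappa\operatorname{avg}(F-\lfloor F\rfloor)<1.$$

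**Step 1: if $t_i^*\ne\tau_i$, every feasible fractional plan has excess at least $pM_i/T$.**

Let $n$ and $n'$ be the stage-$\tau_i$ nodes of $\omega_0$ and $\omega_i$. They are siblings, so $t_i^*\neq\tau_i$ forces $x_{in}=x_{in'}$. Consequently,
$$(X_{n'}-d_{n'})+\sum_{j\ne i}x_{jn}\ \ge\ X_n-d_{n'}\ \ge\ M_i.$$
Only resource $i$ is on sale at $n$, so (5) proves the claim.

**Step 2: under $\tau$, every feasible integer plan has excess at least $\varepsilon+\kappa(\Gamma-1)$.**

Move each purchase back to the latest sale of its resource. This preserves cost and does not reduce capacity. It also preserves the revision constraints: stages $1$ and $\tau_i$ are sales of resource $i$, and its later sales are determined by the stage-$\tau_i$ node.

Let $R(s,\theta)$ be the capacity of the resulting plan minus that of $\bar x$. Feasibility gives $R>-1$. By (5), the excess is at least $\varepsilon+\kappa\operatorname{avg}R$.

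Write $R=\sum_\ell e_\ell$, where $e_\ell$ is the contribution of module $\ell$. It depends only on $(s_{\le\ell},\theta_{\ge\ell})$. Fix $s_{<\ell}$ and $\theta_{>\ell}$. The purchases of module $\ell$ at the dates $(0,\dots,0,\theta_\ell,\theta_{>\ell})$ where $f_j>0$ form a response. Moreover, $e_\ell$ equals the error of this response plus a function of $s_\ell$ alone. That function accounts for all earlier purchases, and for any purchases at stage $I+2$ with $f_j=0$.

Put $m_0=0$ and $m_\ell=\min_{\theta_1,\dots,\theta_\ell}(e_1+\dots+e_\ell)$. Then $m_\ell=\min_{\theta_\ell}(m_{\ell-1}+e_\ell)$, and $m_{\ell-1}$ does not depend on $s_\ell$. Apply (3) with $g=m_{\ell-1}$ and average over the fixed coordinates:
$$\operatorname{avg}m_\ell\le\operatorname{avg}m_{\ell-1}+\operatorname{avg}e_\ell-\gamma_\ell.$$
Summing over $\ell$ gives $-1\le\operatorname{avg}m_k\le\operatorname{avg}R-\Gamma$, which proves the claim.

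**Step 3: choice of the $M_i$.**

For (a), take $pM_i/T\ge1+\Gamma$ for all $i$. By Steps 1 and 2, every integer plan under any revision vector has excess at least $\varepsilon+\kappa(\Gamma-1)$. The fractional plan $\bar x$ has excess $\varepsilon$.

For (b), change $M_1$ to the least integer with $pM_1/T>\varepsilon$. By Step 1, $\tau$ is the unique optimal revision vector of the relaxation. By Step 2, ATS-Relax has excess at least $\varepsilon+\kappa(\Gamma-1)$.

Now revise resource 1 at stage $I+2$ instead. Let it buy $M_1$ at every node of stage 2, and later buy all increments of $\lfloor F\rfloor$. By the hypothesis on the first module, it is on sale at every date. Buy $M_2,\dots,M_I$ as in $\bar x$, and nothing else. This integer plan has idle capacity only at the stage-2 node of $\omega_1$. Its excess is $pM_1/T\le\varepsilon+p/T$, which proves (b). ∎

### B.2. Proof of Lemma 1

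Let $\Sigma=\{1,\dots,H\}^H$ and $f(s,\theta)=s_\theta/H$. Fix $g$, and put $\xi_\theta=g(\theta)-\sum_{\theta'\le\theta}f(s,\theta')$. For uniform $s$, the $\xi_\theta$ are independent modulo one. Each is uniform on a translate of the multiples of $1/H$.

Every response satisfies $W+g\equiv\xi\pmod1$. A nonnegative number is at least its fractional part $\{\cdot\}$. The bracket in (3) is therefore at least
$$\frac1H\min_{\theta^*}Z_{\theta^*},\qquad Z_{\theta^*}=\sum_\theta\{\xi_\theta-\xi_{\theta^*}\}.$$

Given $\xi_{\theta^*}$ modulo one, $Z_{\theta^*}$ is a sum of $H-1$ independent variables in $[0,1]$, each with mean at least $(H-1)/(2H)$. By Jensen's inequality and Hoeffding's lemma, for $\eta>0$,
$$
\mathbb E\min_{\theta^*}Z_{\theta^*}\ \ge\ -\frac1\eta\ln\sum_{\theta^*}\mathbb Ee^{-\eta Z_{\theta^*}}\ \ge\ \frac{(H-1)^2}{2H}-\frac{\eta H}8-\frac{\ln H}\eta.
$$
Take $\eta=\sqrt{8\ln H/H}$ and divide by $H$. ∎

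### B.3. Proof of Lemma 2

Put $Q=4^m$, $c_0=2/(64\cdot6000)^2$ and $L=\lfloor c_0m/4\rfloor$. Choose $m_0$ so that $L\ge1$. Let $\nu=LQ$ and $u=m\sqrt L/6000$. We obtain gain $u/9$, which is at least $c\,m^{3/2}$.

*The module.* Index signals, dates and resources by $\{-Q,\dots,2Q-1\}$. The partition $\mathcal P_i$ reveals $\min\{s,i\}$. Place $\nu$ *marks* $(i_q,y_q)$ in the central square $\{0,\dots,Q-1\}^2$. Each value of $i_q$ is used $L$ times, and the $y_q$ are independent and uniform. Set
$$f_i(s,\theta)=\tfrac12\,\mathbf 1[s\ge i]\cdot\#\{q:(i_q,y_q)=(i,\theta)\}.$$
Since $\{s\ge i\}$ is a single cell of $\mathcal P_i$, every error has the form
$$W(s,\theta)=\sum_qw_q\,\mathbf 1[s\ge i_q,\ \theta\ge y_q],\qquad w_q=z_q-\tfrac12,\quad z\in\mathbb Z_+^\nu.$$

A *coupling* is a probability measure $\mu$ on signal–date pairs whose two marginals are uniform. Let $\lambda$ be the uniform measure. For any coupling,
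$$\operatorname{avg}_s\min_\theta(W+g)\le\mu(W)+\operatorname{avg}g.$$
The left side of (3) is thus at least the *advantage* $(\lambda-\mu)(W)$. It suffices to find marks for which every $z$ has a coupling with advantage at least $u/9$.

**Step 1: large responses.**

Suppose that $\sum_qz_q>2\nu$, and use the coupling $\theta=Q-1-s$. The quadrant of a mark has relative side lengths $\alpha,\beta\in[1/3,2/3]$. Its $(\lambda-\mu)$-mass is
$$\alpha\beta-(\alpha+\beta-1)^+=\min\{\alpha\beta,(1-\alpha)(1-\beta)\}\in[1/9,1/4].$$
The advantage is at least $2\nu/9-\nu/8\ge u/9$.

At most $\binom{3\nu}{\nu}\le8^\nu$ vectors $z$ remain. For these we work in the central square, and $\lambda$ now denotes its uniform measure. A coupling there with advantage $u$ suffices. Giving it mass $1/9$ and keeping the uniform measure outside yields a coupling of the whole grid with advantage $u/9$.

**Step 2: cells.**

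For $0\le j<m$, a *level-$j$ cell* is a product $\mathcal C=B\times J$ of aligned base-four intervals of lengths $4^{j+1}$ and $4^{m-j}$. Each level has $Q/4$ cells. Write $B_0,\dots,B_3$ and $J_0,\dots,J_3$ for the quarters of $B$ and $J$.

The number $N_{\mathcal C}$ of marks in $B_1\times J$ is binomial with mean $L$, so $\mathbb EN_{\mathcal C}^2\le2L^2$. By Markov's inequality, with probability at least $1/2$,
$$\sum_{\mathcal C}N_{\mathcal C}^2\le m\nu L,\tag{6}$$
where the sum runs over all levels. This event does not depend on $z$.

Fix $z$ with $\sum_q z_q\le2\nu$. Call a mark *light* if $z_q<16$, so that $1/2\le|w_q|\le16$. At most $\nu/8$ marks are not light. Let $k_{\mathcal C}$ count the light marks in $B_1\times J$. At each level, these counts sum to at least $\nu/4-\nu/8$. When (6) holds, Hölder's inequality gives
$$
\sum_{\mathcal C}\sqrt{k_{\mathcal C}}\ \ge\ \frac{(\sum k_{\mathcal C})^{3/2}}{(\sum k_{\mathcal C}^2)^{1/2}}\ \ge\ \frac{(m\nu/8)^{3/2}}{(m\nu L)^{1/2}}\ \ge\ \frac{mQ\sqrt L}{23}.\tag{7}
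$$

**Step 3: a sequence of couplings.**

Let $\mathcal F_j$ reveal the first $j$ base-four digits of $y_q$ for the light marks, and all digits for the others.

The coupling $\mu_j$ assigns each signal an aligned date interval of length $4^{m-j}$. On every aligned block of $4^j$ signals, this assignment is a bijection onto the $4^j$ such intervals. The coupling draws a uniform signal and then a uniform date in its interval. We start from $\mu_0=\lambda$.

In a level-$j$ cell $B\times J$, exactly one signal $s_a$ in each $B_a$ is assigned to $J$. Choose a shift $r\in\mathbb Z_4$ for the cell, and reassign $s_a$ to $J_{a+r}$, with indices modulo four. Any choice of shifts gives a valid $\mu_{j+1}$, and averaging over the shifts recovers $\mu_j$. In each cell, choose the shift that minimizes
$$v_r=\sum_{a=0}^3\operatorname{avg}_{\theta\in J_{a+r}}\mathbb E[W(s_a,\theta)\mid\mathcal F_{j+1}].$$

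Then $\mu_j$ is $\mathcal F_j$-measurable. Put
$$Y_j=\mathbb E[(\lambda-\mu_j)(W)\mid\mathcal F_j],\qquad \delta_j=\mathbb E[Y_{j+1}\mid\mathcal F_j]-Y_j.$$
We have $Y_0=0$, and $Y_m$ is the advantage of $\mu_m$. Summing over the level-$j$ cells,
$$
\delta_j=\frac1Q\sum_{\mathcal C}\mathbb E\big[\operatorname{avg}_rv_r-\min_rv_r\mid\mathcal F_j\big]\ \ge\ \frac1{4Q}\sum_{\mathcal C}\mathbb E\big[|v_0-v_2|\mid\mathcal F_j\big].\tag{8}
$$

**Step 4: drift.**

Given $\mathcal F_j$, the difference $v_0-v_2$ is a constant plus independent terms, one for the next digit of each light mark. Consider a light mark in $B_1\times J$ whose next digit is $h$. Its index satisfies $s_0<i_q<s_2<s_3$, so its term is
$$w_q\big(\varphi_2-\varphi_0+\mathbf 1[s_1<i_q](\varphi_3-\varphi_1)\big),\qquad \varphi_b=\mathbf 1[b>h]+\rho\,\mathbf 1[b=h].$$
Here $\rho\in[1/2,1]$ is the probability that $\theta\ge y$ for independent uniform points $\theta,y$ of one quarter. The parenthesis equals $1-\rho$ for $h=0$ and is at least $1$ for $h=1$. These two values of the term differ by at least $1/4$.

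Condition on which of the $k_{\mathcal C}$ marks have $h\in\{0,1\}$, say $k'$ of them, and on all other next digits. Then $v_0-v_2$ is a constant plus $k'$ independent random signs whose coefficients have magnitude at least $1/8$. Symmetry and Khintchine's inequality, $\mathbb E|\sum_q\epsilon_qa_q|\ge\|a\|_2/2$, show that its mean absolute value is at least $\sqrt{k'}/16$.

Since $k'\le k_{\mathcal C}$ and $k'$ has mean $k_{\mathcal C}/2$, the mean of $\sqrt{k'}$ is at least $\sqrt{k_{\mathcal C}}/2$. By (7) and (8), whenever (6) holds,
$$\sum_j\delta_j\ \ge\ \frac1{128Q}\sum_{\mathcal C}\sqrt{k_{\mathcal C}}\ \ge\ 2u.\tag{9}$$

**Step 5: concentration.**

Condition on $\mathcal F_j$, and fix any choice of shifts, giving a coupling $\mu'$. Let a light mark $q$ lie in the level-$j$ cell $B\times J$. Changing its next digit changes $\mathbb E[(\lambda-\mu')(W)\mid\mathcal F_{j+1}]$ by at most
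$$|w_q|\max_{J'\subseteq J}\big|(\lambda-\mu')(\{s\ge i_q\}\times J')\big|.$$
On every aligned block of $4^{j+1}$ signals, the two measures have the same date marginal. Only the block $B$ therefore contributes. Both measures give $B\times J$ mass $4/Q$, so the change is at most $64/Q$.

The variable $Y_{j+1}$ is the maximum of these conditional expectations over all choices of shifts. It therefore obeys the same bound. The exponential form of the bounded differences inequality (McDiarmid 1989) gives
$$\mathbb E\big[e^{-\eta(Y_{j+1}-Y_j-\delta_j)}\mid\mathcal F_j\big]\le e^{\eta^2\nu(64/Q)^2/8}.$$
Iterating over $j$ and optimizing $\eta$ yields
$$
\Pr\Big[Y_m\le\sum_j\delta_j-u\Big]\le\exp\Big(-\frac{2u^2Q^2}{64^2m\nu}\Big)=e^{-c_0m\nu/L}\le e^{-4\nu}.
$$

Because $8^\nu e^{-4\nu}<1/2$, some placement of the marks satisfies (6) and avoids this event for every remaining $z$. For that placement, (9) gives $Y_m\ge u$ for all of them. ∎

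### B.4. Proofs of Theorems 1–3

The upper bounds follow from (2) and Propositions 1–3.

*Theorem 1.* Apply Proposition 4 to $I$ copies of the module of Lemma 1. The prices are deterministic. As $H\to\infty$, we have $\Gamma\to I/2$, $\kappa\to1$ and $p/T\to0$.

*Theorem 2.* The instances of Proposition 4 have at most $T/p$ nodes, and both of its lower bounds are at least $\kappa\Gamma-2$. Put $m=\lfloor\frac18\log(I/\log N)\rfloor$.

Suppose first that $m<m_0$. Then $\Phi(I,N)=O(\min\{I,\log N\})$. Put $k=\min\{I,\lfloor(\log N)/70\rfloor\}$. If $k<2$, then $\Phi$ is bounded and the additive constant covers the claim. Otherwise, use $k$ copies of the module of Lemma 1 with $H=16$. This gives $\kappa\ge1/4$, $\Gamma\ge k/8$, and at most $4\cdot16^{17k}\le N$ nodes.

Suppose now that $m\ge m_0$. Put $Q=4^m$ and $k=\lfloor(\log N)/(8m)\rfloor$. Since $I\le N$, we have $k\ge1$ and hence $k\ge(\log N)/(16m)$. Begin with a module that has one resource, one signal, one date, $f=1$ and gain zero. Follow it with $k$ copies of the module of Lemma 2.

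There are $1+3kQ\le I$ resources, and $|\Sigma|=D=(3Q)^k$. Thus $\kappa\ge1/9$, and the number of nodes is at most $9(3Q)^{2k}\le Q^{4k}\le N$. Finally,
$$\Gamma\ \ge\ c\,k\,m^{3/2}\ \ge\ c\log N\sqrt{\log(2+I/\log N)}.$$

*Theorem 3.* Apply Theorem 2 with $I=N=T$. A tree with at most $T$ nodes has at most $T$ stages, and $\Phi(T,T)=\Theta(\log^{3/2}T)$. ∎
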